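# Independence Without Path Blocking?

Claude

*Autonomous unpublished manuscript*

## A short proof of the Dietrich–Spiekermann theorem for finite or well-founded causal networks

**Abstract**

Dietrich and Spiekermann showed that, under the Markov Condition, opinions which do not cause one another are independent given their common causes. The opinions remain independent when the state of the world is also given, provided that at most one individual influences the state through an opinion or its private causes. The original proof combines the d-separation theorem with a long case analysis of paths. This paper derives both claims at once from the Markov Condition, by a single chain of equalities between conditional probabilities. The variables may have arbitrary ranges. The proof covers all finite networks, and all infinite networks in which no opinion has an infinite regress of private causes. An example shows that both claims can fail if such regresses are allowed.

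## 1 Introduction

Why should opinions become independent once their common causes are held fixed? And how much of the theory of causal networks does it take to see this? The questions matter for jury theorems, which infer the reliability of a majority from premises about the competence and independence of its members. Anyone asked to accept the independence premise should be able to check the argument for it.

The main result of Dietrich and Spiekermann (2012, Theorem 1) supplies such an argument. It gives causal conditions under which opinions are independent given their common causes, and given these causes together with the state of the world. Its proof has two layers. The first is the *d-separation theorem*, which is quoted from the literature and reduces independence to the 'blocking' of paths in the network. The second checks that all paths between opinions are blocked. This takes nine cases, nested up to three levels deep.

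Both layers can be removed. Take an event about other people's opinions, and learn one individual's private causes one at a time, causes before effects, ending with her opinion. The Markov Condition shows that no step changes the event's probability. The argument can fail for an individual who influences the state. But the theorem allows only one such individual, and a proof of mutual independence can always skip one.

After recalling the framework (Section 2), I state the theorem and explain the argument (Section 3). The theorem is proved for all finite networks, which are the setting of the d-separation theorem used in the original proof. It is also proved for infinite networks without an infinite regress of private causes. Some restriction on infinite networks is unavoidable (Section 4). The complete proofs are in the appendix.

The theorem and its framework are due to Dietrich and Spiekermann, who build on Reichenbach (1956) and on the causal treatment of jury theorems in Dietrich and List (2004). For d-separation see Verma and Pearl (1988) and Pearl (2000, Theorem 1.2.4), and for the equivalent criterion based on 'moral graphs' see Lauritzen et al. (1990). More recent proofs of graphical criteria include Forré (2021), Fritz and Klingler (2023) and Di Guardia et al. (2026). The first claim of the theorem is close to the known fact that two sets of variables, each closed under taking causes, are independent given their intersection (see Andersson et al. 1995).

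The tools used here are also old. The one lemma is an instance of the elementary 'weak union' property of conditional independence, and the chain of equalities amounts to repeated 'contraction' (both go back to Dawid 1979). Induction along a causal order is a standard device, found for instance in Lauritzen et al. (1990) and Steudel and Ay (2010, Lemma 3). What this paper adds is an arrangement of these tools in which the induction runs over one individual's private causes only, and in which conditioning on the state needs no further probabilistic argument.

## 2 Two independence conditions and their causal setting

There are finitely or countably many individuals $i=1,2,\dots$, whose *opinions* are random variables $\mathbf o_1,\mathbf o_2,\dots$ Another random variable $\mathbf x$ is the *state*. These variables, possibly along with others, are the nodes of a directed acyclic graph, the *causal network*. Each variable takes values in an arbitrary measurable space.

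A variable $\mathbf a$ is a *direct cause* of $\mathbf b$ if the network has the arrow $\mathbf a\to\mathbf b$. It is a *cause* of $\mathbf b$, and $\mathbf b$ is its *effect*, if one can get from $\mathbf a$ to $\mathbf b$ by following one or more arrows. The *non-effects* of $\mathbf a$ are all variables other than $\mathbf a$ and its effects. A cause of an opinion is *common* if it causes at least two opinions, and *private* otherwise. Let $\mathcal C$ be the set of common causes.

An event is *about* a set of variables $\mathcal S$ if it lies in the $\sigma$-algebra they generate, and $\Pr(\cdot\mid\mathcal S)$ denotes probability conditional on that $\sigma$-algebra. Equalities between conditional probabilities hold almost surely. Variables, or sets of variables, are *independent given* $\mathcal S$ if
$$\Pr(E_1\cap\dots\cap E_n\mid\mathcal S)=\Pr(E_1\mid\mathcal S)\cdots\Pr(E_n\mid\mathcal S)$$
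whenever we choose finitely many of them and one event about each. For two sets this definition has a familiar equivalent form (e.g., Kallenberg 2002, Proposition 6.6): $\mathcal A$ and $\mathcal B$ are independent given $\mathcal S$ if and only if
$$\Pr(E\mid\mathcal S\cup\mathcal B)=\Pr(E\mid\mathcal S)\quad\text{for all events $E$ about $\mathcal A$.}\tag{1}$$
Since the definition is symmetric, $\mathcal A$ and $\mathcal B$ may be interchanged in (1).

Probabilities are *compatible* with the network if they satisfy the following condition.

**Markov Condition.** Given its direct causes, each variable is independent of the set of its non-effects.

The two conclusions of interest are these.

**Common-Cause-Conditional Independence (CI).** Given $\mathcal C$, the opinions are mutually independent.

**Problem-Conditional Independence (PI).** Given $\mathcal C\cup\{\mathbf x\}$, the opinions are mutually independent.

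## 3 One argument for both conditions: the theorem

A *private regress* is an infinite sequence of private causes of the same opinion, each caused by the next. A finite network has none. Nor does a *well-founded* network, that is, one with no infinite backward chain of causes at all.

**Theorem 1** (Dietrich and Spiekermann). *Consider a causal network which is finite or, more generally, has no private regress. Assume that the Markov Condition holds and that no opinion causes another. Then:*

*(a) CI holds;*

*(b) PI holds, provided that there are no two distinct individuals each of whom has an opinion, or a private cause of that opinion, among the causes of the state.*

The proviso in (b) is the original requirement that the state not be a common effect of opinions or their private causes, as spelled out by Dietrich and Spiekermann (2012, Section 3 and footnote 17). Their corollary on state-conditional and unconditional independence consists of the cases $\mathcal C=\{\mathbf x\}$ and $\mathcal C=\emptyset$ of (a).

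The Markov Condition enters the proof in the following form.

**Lemma 1.** *Assume the Markov Condition. If $\mathcal S$ is a set of non-effects of $\mathbf a$ which contains all direct causes of $\mathbf a$, and $E$ is an event about the non-effects of $\mathbf a$, then*
$$\Pr(E\mid\mathcal S\cup\{\mathbf a\})=\Pr(E\mid\mathcal S).$$

To see how this yields the theorem, imagine three doctors predicting whether a patient will recover. All have read the same laboratory report, which is the common cause. Doctor 1 alone has seen whether the patient takes his medicine, so one of her private causes affects the state. The private causes of doctors 2 and 3, such as their training and their mood, do not affect it. Nor do the predictions themselves.

Suppose we know the report and the state, and wonder what doctors 1 and 2 think. We now learn doctor 3's training, then her mood, and finally her opinion. Each time, we already know the direct causes of the new variable. Moreover, that variable affects nothing we know and nothing we are wondering about. By Lemma 1, our probabilities never move. So the third opinion is conditionally independent of the first two. In the same way, the second is conditionally independent of the first. These two facts already amount to mutual independence. Doctor 1, for whom the reasoning would break down, never has to be examined.

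## 4 Infinite networks

Dietrich and Spiekermann allow countably many individuals and place no explicit bound on the network. Theorem 1 accordingly allows infinitely many individuals, infinitely many private causes of each opinion, and any structure among the common causes. But the exclusion of private regresses cannot simply be dropped.

Consider two individuals and a network made up of an isolated state $\mathbf x$ and two disjoint chains
$$\cdots\to\mathbf a_2\to\mathbf a_1\to\mathbf o_1,\qquad\qquad\cdots\to\mathbf b_2\to\mathbf b_1\to\mathbf o_2 .$$
Let every variable on both chains record the result of one and the same fair coin toss, and let $\mathbf x$ record an independent toss. The Markov Condition holds, because each chain variable is determined by its direct cause and $\mathbf x$ is independent of the rest. Neither opinion causes the other, the state has no causes, and $\mathcal C=\emptyset$. Yet, whether or not $\mathbf x$ is given, the probability that both opinions are 'heads' is $\frac12$ rather than $\frac14$. So CI and PI both fail.

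A restriction of this kind is therefore needed by any proof of the theorem. In the original proof it enters tacitly, through the appeal to d-separation. For related difficulties with infinite undirected networks, see Montague and Rajaratnam (2015).

## 5 Conclusion

For networks without private regress, both parts of the theorem follow from the Markov Condition by one short induction. I know of no published proof of this particular theorem besides the original one, but standard tools suggest other routes. Table 1 compares them.

*Table 1: Routes from the Markov Condition to Theorem 1.*

| Route | Must first be established | Remaining work |
|---|---|---|
| Original proof | The d-separation theorem | Nine cases about paths |
| Moral graph | The moral-graph criterion | Form the ancestral subgraph, moralize it, check separation |
| Structural equations | A representation by independent noise variables | Assign noise variables to individuals, then handle conditioning on the state |
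| Factorization | The product formula for the joint distribution | Sum out irrelevant variables, group the other factors by individual, normalize |
| This paper | Lemma 1 | Apply it along a list |

The most elementary alternative is factorization, at least for finitely many discrete variables. But deriving the product formula already involves listing variables in causal order and applying the Markov Condition to each. The present proof is essentially finished after a pass of that kind. It does not sort the remaining causes of the state, and it needs no densities or conditional distributions. This is why the same few lines serve for binary votes, numerical estimates and entire belief sets.

## A Appendix: Proofs

**Proof of Lemma 1.** Let $\mathcal D$ be the set of direct causes of $\mathbf a$ and $\mathcal N$ the set of its non-effects, so that $\mathcal D\subseteq\mathcal S\subseteq\mathcal N$. For any event $F$ about $\mathbf a$, the Markov Condition and (1) give $\Pr(F\mid\mathcal N)=\Pr(F\mid\mathcal D)$. Taking expectations conditional on $\mathcal S$ shows that $\Pr(F\mid\mathcal S)=\Pr(F\mid\mathcal D)$ too. Hence $\Pr(F\mid\mathcal N)=\Pr(F\mid\mathcal S)$, so $\mathbf a$ and $\mathcal N$ are independent given $\mathcal S$. Now apply (1) with $\mathcal A=\mathcal N$ and $\mathcal B=\{\mathbf a\}$. ∎

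**Proof of Theorem 1.** Put $\mathcal Z=\mathcal C$ in part (a) and $\mathcal Z=\mathcal C\cup\{\mathbf x\}$ in part (b). Let $\mathcal P_i$ consist of $\mathbf o_i$ and its private causes. Say that individual $i$ *reaches* the members of $\mathcal P_i$ and all their effects.

1\. *At most one individual reaches a member of $\mathcal Z$.* Individual $i$ reaches no other opinion, since no opinion causes another and a private cause causes only one opinion. Hence $i$ reaches no cause of another opinion either. In particular, $i$ reaches no member of $\mathcal C$, and no member of $\mathcal P_j$ for $j\ne i$. If distinct individuals $i$ and $j$ both reached $\mathbf x$, then $\mathbf x$ would thus lie in neither $\mathcal P_i$ nor $\mathcal P_j$. It would then have a cause in each, which the proviso in (b) excludes. So we may number the individuals such that no $i\geq2$ reaches a member of $\mathcal Z$.

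2\. *For $i\ge2$, the opinion $\mathbf o_i$ is independent of $\{\mathbf o_1,\dots,\mathbf o_{i-1}\}$ given $\mathcal Z$.* Let $E$ be an event about $\{\mathbf o_1,\dots,\mathbf o_{i-1}\}$. Suppose that $\mathcal P_i$ is finite (the infinite case is treated at the end). List it as $\mathbf a_0,\dots,\mathbf a_{m-1}$ with causes before effects, and put $\mathcal S_t=\mathcal Z\cup\{\mathbf a_s:s<t\}$. Lemma 1 applies to $\mathbf a_t$, $\mathcal S_t$ and $E$, for two reasons:

- Each direct cause of $\mathbf a_t$ is a cause of $\mathbf o_i$. It is therefore either common, or private and listed earlier. Either way it lies in $\mathcal S_t$.
- The variables listed earlier are non-effects of $\mathbf a_t$ by the choice of order. So are $\mathbf o_1,\dots,\mathbf o_{i-1}$ and the members of $\mathcal Z$, since $i$ does not reach them.

Consequently,
$$\Pr(E\mid\mathcal Z)=\Pr(E\mid\mathcal S_0)=\Pr(E\mid\mathcal S_1)=\dots=\Pr(E\mid\mathcal S_m)=\Pr(E\mid\mathcal Z\cup\mathcal P_i).\tag{2}$$
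Since $\mathbf o_i\in\mathcal P_i$, the claim follows from (1).

3\. *The opinions are independent given $\mathcal Z$.* Let $E_1,\dots,E_n$ be events about $\mathbf o_1,\dots,\mathbf o_n$ respectively. Applying step 2 for $i=n,n-1,\dots,2$ gives
$$\Pr(E_1\cap\dots\cap E_n\mid\mathcal Z)=\Pr(E_1\cap\dots\cap E_{n-1}\mid\mathcal Z)\Pr(E_n\mid\mathcal Z)=\dots=\prod_{i=1}^n\Pr(E_i\mid\mathcal Z).$$
This proves both parts whenever each opinion has finitely many private causes, and in particular for all finite networks.

*Infinitely many private causes.* If $\mathcal P_i$ is infinite, index the list in step 2 by ordinals. As there is no private regress, every non-empty subset of $\mathcal P_i$ has a member with no cause in that subset. Choosing at each stage such a member of the still unlisted part of $\mathcal P_i$ gives a list $(\mathbf a_t)_{t<m}$ of all of $\mathcal P_i$, with causes before effects.

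We obtain (2) by showing $\Pr(E\mid\mathcal S_t)=\Pr(E\mid\mathcal Z)$ for all $t\le m$ by transfinite induction. The case $t=0$ is trivial, and successor steps use Lemma 1 exactly as above. At a limit ordinal $t$, the induction hypothesis gives
$$\Pr(E\cap G)=\int_G\Pr(E\mid\mathcal Z)\,d\Pr$$
for every event $G$ that is about some $\mathcal S_s$ with $s<t$. These events form an algebra which generates the events about $\mathcal S_t$. Both sides are finite measures in $G$, so they agree for all events $G$ about $\mathcal S_t$. This says that $\Pr(E\mid\mathcal S_t)=\Pr(E\mid\mathcal Z)$. Steps 1 and 3 are unchanged. ∎
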